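\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{informal}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sz}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Learning Deep Kernels from Stale Inverses at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal likelihood of a Gaussian process with a deep kernel couples all $N$ training examples, which makes mini-batch learning difficult. Al-Shedivat et al.\ (2017) reuse one kernel inverse for $\tau$ steps and state an asymptotic guarantee with learning rates proportional to $1/\tau$. We show that a stale inverse gives \emph{exactly unbiased} mini-batch gradients throughout a ball of fixed radius, even for infinite-dimensional kernels. The variance scales as $1/b+D/b^2$, where $b$ is the batch size and $D\le N$ is the effective dimension. Stochastic gradient descent then converges almost surely with unbounded delays and as few as $O(\sqrt{\log T})$ inversions in $T$ steps. With variance reduction, an $\eps$-stationary point costs, to leading order, $O((\sqrt N+(ND)^{1/3})\eps^{-2})$ network evaluations. Storing one more matrix reduces this to $O(\sqrt N\eps^{-2})$ for every $D$. We prove that the last rate is optimal, and that every full-batch method needs $\Omega(N\eps^{-2})$ evaluations.
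\end{abstract}

\section{Introduction}

Forecasting and control call for models that learn representations and also report their uncertainty. Deep kernels do both by placing a Gaussian process (GP) on top of a neural network (Wilson et al., 2016). When the network is recurrent, each evaluation is expensive, and one gradient of the marginal likelihood requires running it on every training sequence and inverting an $N\times N$ matrix.

Al-Shedivat et al.\ (2017) addressed this problem with semi-stochastic training, in which the network is updated on mini-batches while the kernel inverse is held fixed for $\tau$ steps. Their main theorem states that the expected gradient norm tends to zero for learning rates $\Theta(1/(\tau t^{(1+\delta)/2}))$, $\delta\in(0,1]$. Longer delays are thus paid for with shorter steps, and the number of inversions grows linearly with time. The theorem gives no rate, so it leaves open whether mini-batches save any work.

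In this paper, we remove these restrictions and determine how many network evaluations mini-batches can save. We keep the semi-stochastic design and replace its gradient estimator. The likelihood is expanded around the stale \emph{posterior}, and each factor in the expansion is estimated from its own mini-batch. Our main technical result is that products of any length have controlled variance once the batches contain about $\sqrt D$ points. This leads to convergence with unbounded delays (Theorem~1), to explicit complexity bounds (Theorem~2), and to a rate that matches our lower bound (Theorem~3). The results are stated informally in Section~\ref{sec:method}, and formally, with proofs, in the appendices.

\section{Background}

\textbf{Deep kernels.}
Let $w\in\R^p$ collect the network weights and the kernel hyperparameters. We absorb the length scales into the embedding $\phi_w$ and write the kernel as $s_w^2\,k(\phi_w(x),\phi_w(x'))$, with noise variance $\sigma_w^2$. Let $\Hc$ be the reproducing kernel Hilbert space of $k$. Define the feature $z_i(w)=(s_w/\sigma_w)\,k(\phi_w(x_i),\cdot)\in\Hc$, and let $y_i(w)$ be the $i$-th target divided by $\sigma_w$. With $Z_wf=(\ip{z_i(w)}{f})_{i\le N}$ and $K_w=I+Z_wZ_w^*$, the negative log marginal likelihood per example is, up to a constant,
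\begin{equation}\label{eq:F}
F(w)=\frac1{2N}\Big[y(w)^\top K_w^{-1}y(w)+\log\det K_w\Big]+R(w).
\end{equation}
The known function $R$ consists of $\log\sigma_w$ and any weight decay. We let $\Delta$ bound $F(w_0)-\inf F$, and let $D\in[1,N]$ bound the \emph{effective dimension} $\tr(I-K_w^{-1})$. The choice $D=N$ is always valid.

\textbf{Costs.}
A \emph{pass} evaluates the embedding of one example and its Jacobian. A \emph{refresh} makes $N$ passes at a point $v$ and computes $K_v^{-1}$. We call $v$ the \emph{anchor}. A random point $w$ is \emph{$\eps$-stationary} if $\E\|\nabla F(w)\|^2\le\eps^2$. Throughout, $C$ and $c$ are positive universal constants whose values may change.

\section{Related work}

Mini-batch methods for GPs usually give up exactness. Variational methods optimize a bound (Hensman et al., 2013). Chen et al.\ (2022) differentiate the likelihood of the mini-batch itself and obtain convergence up to an error that depends on the batch size. The closest exact result is due to Shoham and Avron (2025), whose minimax and compositional algorithms reach stationary points of \eqref{eq:F} when $\Hc$ has finite dimension. This excludes the RBF and Mat\'ern kernels. Randomly truncated solvers give unbiased gradients for general kernels (Filippone and Engler, 2015; Han et al., 2018; Potapczynski et al., 2021), but they need all $N$ current embeddings at every step.

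General analyses of delays assume that unbiased stochastic gradients are already available, and restrict the learning rate according to the delay (Stich and Karimireddy, 2020; Jiang et al., 2026). Compositional variance reduction (Zhang and Xiao, 2019) has complexity $O(N+\sqrt N\eps^{-2})$, with constants that depend on the Euclidean smoothness of an inner map. Even in the whitened coordinates used below, these constants can carry an extra factor of at least $\sqrt D$, which cancels the gain when $D$ is of order $N$. That method also evaluates the outer gradient, here a new inverse, at every step.

Several of our tools are borrowed. Random truncation comes from the solvers above, and products of independent samples in a Neumann series appear in Agarwal et al.\ (2017). That quadratic functionals can be estimated from about $\sqrt{\text{dimension}}$ samples is familiar in statistics (see Kong and Valiant, 2018). The first term of our expansion is the EM surrogate (Dempster et al., 1977). Algorithm~2 uses the SARAH/SPIDER recursion (Nguyen et al., 2017; Fang et al., 2018), and its second variant is related to lazy Hessians (Doikov et al., 2023). For ordinary finite sums with individually smooth components, the $\sqrt N$ lower bound is due to Peng et al.\ (2026). Theorem~3 carries their dense weak hiding idea over to GP likelihoods, using chains in the style of Carmon et al.\ (2020) and Arjevani et al.\ (2023).

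\section{Learning deep kernels from a stale inverse}\label{sec:method}

A refresh at $v$ determines the posterior covariance $\Sigma=(I+Z_v^*Z_v)^{-1}$ and mean $\mu=\Sigma Z_v^*y(v)$. Both can be evaluated at fresh embeddings. For each example, define a residual and a whitened feature,
\[
e_i(w)=y_i(w)-\ip{\mu}{z_i(w)},\qquad
\xi_i(w)=\Big(\Sigma^{1/2}z_i(w),\ \frac{e_i(w)}{Y\sqrt N}\Big)\in\Hc\oplus\R,
\]
where $Y\ge1$ bounds the root mean square of the $y_i$. Let $o=(0,1)$, let $P$ be the projection onto $\Hc$, and put
\[
S_i(w)=\xi_i(w)\xi_i(w)^*-\xi_i(v)\xi_i(v)^*,\qquad S=\sum_{i=1}^N S_i .
\]
We show in Appendix~\ref{app:exp} that, near the anchor,
\begin{equation}\label{eq:series}
\begin{gathered}
F(w)=F(v)+R(w)-R(v)+\sum_{j\ge1}F_j(w),\\
F_j=\frac{(-1)^{j-1}}2\Big[Y^2\ip{o}{S(PS)^{j-1}o}+\frac{\tr((PS)^j)}{jN}\Big].
\end{gathered}
\end{equation}
Although $F$ is not a sum over examples, every factor $S$ is one.

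\textbf{The estimator.}
Fix integers $1\le b_0\le b\le N$. For $k\ge1$, let $b_k=\max\{b_0,\lceil2^{1-k}b\rceil\}$ and $\pi_k=\min\{1,2^{1-k}b\}$. Draw independently a length $J$ with $\Pr(J\ge k)=\pi_k$, a uniform index $i_0$, and batches $B_k$ of $b_k$ uniform indices with replacement. With $\hat S_k=(N/b_k)\sum_{i\in B_k}S_i$, set
\begin{equation}\label{eq:est}
\begin{gathered}
\hat F=R+\sum_{j\le J}\frac{\hat F_j}{\pi_j},\\
\hat F_j=\frac{(-1)^{j-1}}2\Big[Y^2\ip{o}{\hat S_jP\hat S_{j-1}\cdots P\hat S_1o}
+\frac1j\tr\big(P\hat S_{j-1}\cdots P\hat S_1PS_{i_0}\big)\Big].
\end{gathered}
\end{equation}
Gradients of $\hat F$ are taken with the anchor and the samples held fixed. Below, $G$ is a regularity constant of the maps $\sqrt N\xi_i$, and $\Lambda=Y^2G^2$ plays the role of a smoothness constant (Assumptions~\ref{a2} and~\ref{a3}).

\subsection{Optimization}

\textbf{Unbounded delays.}
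The gradient of $\hat F$ is unbiased within a fixed distance $r$ of the anchor. A refresh is therefore needed only when the iterate leaves that ball.

\begin{quote}
\textbf{Algorithm 1.} Refresh at $v=w_0$. For $t=0,1,\dots$:
\begin{enumerate}
\item Draw $\hat F$ and set $w_{t+1}=w_t-\eta_t\nabla\hat F(w_t)$.
\item If $\|w_{t+1}-v\|>r$, refresh at $v=w_{t+1}$.
\end{enumerate}
\end{quote}

\begin{informal}[informal]
For any batch size and learning rates $\Theta(t^{-(1+\delta)/2})$, $\delta\in(0,1]$, Algorithm~1 satisfies $\|\nabla F(w_t)\|\to0$ almost surely and in mean. The expected number of refreshes in $T$ steps is $O(T^{(1-\delta)/4})$ for $\delta<1$, and $O(\sqrt{\log T})$ for $\delta=1$.
\end{informal}

In comparison with Al-Shedivat et al.\ (2017), the factor $1/\tau$ has disappeared and the number of refreshes is no longer linear in $T$. We also do not assume bounded iterates, and the kernel hyperparameters are updated on mini-batches along with the weights.

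\textbf{Constant learning rates.}
To minimize the number of passes, we also refresh once per epoch and track the gradient in between.

\begin{quote}
\textbf{Algorithm 2.} Refresh at $v=w_0$ and set $g_0=\nabla F(w_0)$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Set $w_{t+1}=w_t-\eta g_t$.
\item If $\|w_{t+1}-v\|>r$, or $\tau$ steps have been taken since the last refresh, then refresh at $v=w_{t+1}$ and set $g_{t+1}=\nabla F(w_{t+1})$.
\item Otherwise, draw $\hat F$ and set $g_{t+1}=g_t+\nabla\hat F(w_{t+1})-\nabla\hat F(w_t)$.
\end{enumerate}
Return a uniformly chosen iterate among $w_0,\dots,w_{T-1}$.
\end{quote}

Variant (a) uses \eqref{eq:est}. Variant (b) samples only the first term of the series, which is an average of expected squared errors under the stale posterior:
\begin{equation}\label{eq:estb}
\hat F=\frac1b\sum_{i\in B_1}\ell_i+F_2^{\lin},\qquad
\ell_i(w)=\tfrac12\big[e_i(w)^2+\ip{z_i(w)}{\Sigma z_i(w)}\big]+R(w).
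\end{equation}
Here $F_2^{\lin}$ is $F_2$ with each $S_i$ replaced by its linearization $S_i^{\lin}$ at $v$. It is a quadratic form in $w-v$, whose $p\times p$ matrix is computed during the refresh. Let $\Lambda_1=O(\Lambda)$ be the mean-square smoothness constant of the losses $\ell_i$.

\begin{informal}[informal]
Algorithm~2 finds an $\eps$-stationary point with an expected number of passes of order
\[
\text{(a)}\ \ N+\big(\sqrt N+(ND)^{1/3}\big)\frac{\Lambda\Delta}{\eps^2}+\frac{NG\Delta}{\eps},
\qquad
\text{(b)}\ \ N+\sqrt N\,\frac{\Lambda_1\Delta}{\eps^2}+\frac{NYG^{3/2}\Delta}{\eps^{3/2}} .
\]
\end{informal}

The leading factor in (a) is $O(N^{2/3})$ for every $D$, and $O(\sqrt N)$ for $D\le\sqrt N$. The leading term in (b) is the cost of training the network on an ordinary regression loss.

\subsection{Scalability}

\textbf{Cost of a step.}
A draw of \eqref{eq:est} involves $1+\sum_k\pi_kb_k=O(b+b_0\log 2b)$ examples in expectation. To evaluate it, we propagate three vectors through the factors: $o$, $P\xi_{i_0}(w)$ and $P\xi_{i_0}(v)$. After the $k$-th factor, each vector is a combination of $2b_k$ whitened features. Since $\Sigma=I-Z_v^*K_v^{-1}Z_v$, the next factor costs $O(Nb_k)$ kernel evaluations and $O(1)$ matrix--vector products with the stored inverse. The expected number of factors is $O(\log 2b)$, and reverse-mode differentiation has the same cost.

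\textbf{Optimality.}
The leading terms above cannot be improved beyond $\sqrt N$, even if linear algebra is free.

\begin{informal}[informal]
Every randomized algorithm needs $\Omega(\sqrt N\Lambda\Delta/\eps^2)$ passes in the worst case. An algorithm that always evaluates all examples at a common point needs $\Omega(N\Lambda\Delta/\eps^2)$.
\end{informal}

Write $M=\Lambda\Delta/\eps^2$, and take $Y=1$ and $\Delta\le1$ as in the formal statement. Variant (a) is optimal up to a constant when $D\le\sqrt N$ and $M\ge CN$. Variant (b) is optimal for every $D$ when $M\ge CN^2$. The second lower bound applies to full-batch training with any direct or iterative solver.

\section{Discussion}

We have shown that a stale inverse need not cause any bias, and that mini-batches reduce the worst-case number of network evaluations for the exact likelihood by a factor of order $\sqrt N$ at high accuracy. The guarantees concern the new estimators, and we report no experiments.

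There are several limitations. We store $K_v^{-1}$, and we do not claim optimality in arithmetic operations or in refreshes. The constant $\Lambda$ can grow linearly in $N$, as can the curvature of $F$ itself. On a particular dataset it may be much larger than that curvature, which is why variant (b) is stated with $\Lambda_1$. The hard instances use weight decay and general smooth embeddings, not a specific architecture. It remains open whether the term $(ND)^{1/3}$ can be removed without storing second-order information.

\appendix

\section{Expansion of the marginal likelihood}\label{app:exp}

We write $\partial$ for the Jacobian in $w$. The operator, Hilbert--Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_*$. Let $\mathcal B_v$ be the closed ball of radius $1/(2G)$ around $v$.

\begin{assumption}\label{a1}
The maps $z_i$ and $y_i$ are continuously differentiable, $\nabla F$ and $\nabla R$ are $L$-Lipschitz, and $F(w_0)-\inf F\le\Delta$. For all $w$, $\|y(w)\|^2\le NY^2$ and $\tr(I-K_w^{-1})\le D$.
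\end{assumption}

\begin{assumption}\label{a2}
For every anchor $v$, every $i$ and all $w\in\mathcal B_v$, $\sqrt N\|\partial\xi_i(w)\|_\HS\le G$.
\end{assumption}

\begin{assumption}\label{a3}
For every anchor $v$, every $i$ and all $w,w'\in\mathcal B_v$, $\sqrt N\|\partial\xi_i(w)-\partial\xi_i(w')\|_\HS\le G^2\|w-w'\|$.
\end{assumption}

Increasing $G$ preserves the assumptions, so we take $\Lambda=Y^2G^2\ge L$. The last two assumptions follow from ordinary smoothness of the features.

\begin{lemma}\label{lem:prim}
If $\|\partial z_i\|_\HS+\|\nabla y_i\|/Y\le a$ everywhere, then Assumption~\ref{a2} holds for $G\ge2\sqrt Na$. If the Lipschitz constants of $\partial z_i$ (in $\|\cdot\|_\HS$) and $\nabla y_i/Y$ sum to at most $a'$, then Assumption~\ref{a3} holds for $G^2\ge2\sqrt Na'$.
\end{lemma}
\begin{proof}
We have $\|\Sigma\|\le1$ and $\|\mu\|\le\|\Sigma Z_v^*\|\,\|y(v)\|\le Y\sqrt N/2$. Hence the linear map $(z_i,y_i)\mapsto\xi_i$ sends any $(z,y)$ to a vector of norm at most $2\|z\|+|y|/Y$. Apply this to the partial derivatives and their increments.
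\end{proof}

The lemma covers RBF and Mat\'ern-$5/2$ kernels composed with an embedding whose Jacobian is bounded and Lipschitz. Its order in $N$ is attained: for $z_i=aw\in\R$, $y_i=1$ and $R=0$, we get $F''(0)=-(N-1)a^2$. On the other hand, if the features are finite-dimensional and $Z_v^*Z_v\succeq cNI$, then $\|\Sigma\|=O(1/N)$ and $\|\mu\|=O(Y)$, so the bounds on $G$ do not involve $N$.

\begin{lemma}\label{lem:exp}
Equation \eqref{eq:series} holds whenever $\|S(w)\|<1$. For every $w$,
\begin{equation}\label{eq:major}
F(w)-F(v)\le R(w)-R(v)+F_1(w)=\frac1N\sum_i\big[\ell_i(w)-\ell_i(v)\big].
\end{equation}
\end{lemma}
\begin{proof}
Let $E=PSP$, viewed as a finite-rank operator on $\Hc$. Then $I+E=\Sigma^{1/2}(I+Z_w^*Z_w)\Sigma^{1/2}\succ0$, so $\log\det K_w=\log\det K_v+\log\det(I+E)$.

Next, $y^\top K_w^{-1}y=\min_f\{\|y-Z_wf\|^2+\|f\|^2\}$. Substituting $f=\mu+\Sigma^{1/2}x$ turns the expression in braces into
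\[
\|e(w)\|^2+\|\mu\|^2-2\ip xh+\ip{x}{(I+E)x},\qquad h=\Sigma^{1/2}\big(Z_w^*e(w)-\mu\big).
\]
The normal equation $\mu=Z_v^*e(v)$ gives $h=Y\sqrt N\,PSo$. Also, $\|e(w)\|^2-\|e(v)\|^2=NY^2\ip o{So}$. Minimizing over $x$, we obtain
\[
(F-R)(w)-(F-R)(v)=\frac{Y^2}2\Big[\ip o{So}-\ip{PSo}{(I+E)^{-1}PSo}\Big]+\frac{\log\det(I+E)}{2N}.
\]
Expanding the inverse and the logarithm gives \eqref{eq:series}. Dropping the subtracted term and using $\log\det(I+E)\le\tr E$ gives \eqref{eq:major}.
\end{proof}

\section{Gradients from mini-batches}\label{app:var}

For a random vector $A$, write $\Var A=\E\|A-\E A\|^2$. Let $\nu(b)=1/b+D/b^2$.

An \emph{array} $X=(X_{il})$ is a collection of trace-class operators on $\Hc\oplus\R$. It has rows $i\le N$ and either one column or $p$ columns, the latter for partial derivatives. Put $\bar X_l=\sum_iX_{il}$ and $\Tc_X(M)=N\sum_{i,l}X_{il}MX_{il}^*$. Define $\sz X$ as the least $a\ge0$ such that, for all finite-rank $M\succeq0$,
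\begin{equation}\label{eq:size}
\begin{aligned}
\sum_l\|\bar X_l\|^2&\le a^2, & \sum_{i,l}\|X_{il}\|_*^2&\le a^2,\\
\|\Tc_X(M)\|&\le a^2\tr M,\qquad & \tr\Tc_X(M)&\le a^2\big(\tr M+D\|M\|\big).
\end{aligned}
\end{equation}
The square root of each left-hand side is a seminorm in $X$, so $\sz\cdot$ satisfies the triangle inequality. It does not increase when the entries are multiplied on the left by $P$. By Cauchy--Schwarz, the one-column array $(\sum_lu_lX_{il})_i$ has size at most $\|u\|\,\sz X$ for $u\in\R^p$.

\begin{lemma}\label{lem:size}
Let $w,w'\in\mathcal B_v$ and $\rho=\|w-w'\|$. Under Assumptions~\ref{a1} and~\ref{a2}, the arrays $\mathbf S=(S_i)$ and $\partial\mathbf S=(\partial_lS_i)$ satisfy
\[
\sz{\mathbf S(w)-\mathbf S(w')}\le4G\rho,\qquad\sz{\partial\mathbf S(w)}\le4G .
\]
If Assumption~\ref{a3} also holds, then $\sz{\partial\mathbf S(w)-\partial\mathbf S(w')}\le6G^2\rho$.
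\end{lemma}
\begin{proof}
Suppose that vectors $u_i$ and $d_{il}$ satisfy
\[
\Big\|\sum_iu_iu_i^*\Big\|\le\alpha^2,\qquad\sum_i\|u_i\|^2\le D\alpha^2,\qquad\max_i\sum_l\|d_{il}\|^2\le\frac{\gamma^2}N .
\]
We claim that $(u_id_{il}^*)$ and $(d_{il}u_i^*)$ have size at most $\alpha\gamma$. Both sums in the first line of \eqref{eq:size} are at most $\alpha^2\sum_{i,l}\|d_{il}\|^2\le\alpha^2\gamma^2$. For the first array, $\Tc(M)\preceq\gamma^2\|M\|\sum_iu_iu_i^*$. For the second, $\tr\Tc(M)\le\gamma^2\sum_i\ip{u_i}{Mu_i}\le\alpha^2\gamma^2\tr M$. Each of these implies the second line of \eqref{eq:size}.

The vectors $u_i=\xi_i(w)$ qualify with $\alpha=2$. Indeed, $\|\Sigma^{1/2}Z_v^*\|\le1$, $\|\Sigma^{1/2}Z_v^*\|_\HS^2\le D$, and $e(v)=K_v^{-1}y(v)$ has norm at most $Y\sqrt N$. The operator with columns $\xi_i(v)$ therefore has norm at most $\sqrt2$ and Hilbert--Schmidt norm at most $\sqrt{2D}$. Moving from $v$ to $w$ changes it by at most $1/2$ in either norm.

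The differences $\delta_i=\xi_i(w)-\xi_i(w')$ qualify in both roles, with $\alpha=G\rho$ or $\gamma=G\rho$. The three bounds now follow from
\begin{gather*}
S_i(w)-S_i(w')=\xi_i(w)\delta_i^*+\delta_i\xi_i(w')^*,\qquad
\partial_lS_i=\xi_i(\partial_l\xi_i)^*+\text{adjoint},\\
\partial_lS_i(w)-\partial_lS_i(w')=\xi_i(w)\big(\partial_l\xi_i(w)-\partial_l\xi_i(w')\big)^*+\delta_i\big(\partial_l\xi_i(w')\big)^*+\text{adjoints}.\qedhere
\end{gather*}
\end{proof}

The next lemma is the main estimate. One sampled factor can create an error of squared norm $D/b$. That error is spread over many directions, however, and the next factor passes only a fraction $1/b$ of it to any single direction. We capture this by tracking the trace and the operator norm of the covariance separately.

\begin{lemma}\label{lem:chain}
Let $X^1,\dots,X^j$ be arrays, at most one of which has several columns, and let $\Pi=\prod_k\sz{X^k}$. Let $\hat X^k_l=(N/b_k)\sum_{i\in B_k}X^k_{il}$ for independent batches of sizes $b_k\ge b'\ge1$, and let $\lambda\ge3+D/b'^2$. Define vectors indexed by $l$,
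\[
A=\ip{o}{\hat X^j\cdots\hat X^1o},\qquad A'=\tr\big(\hat X^{j-1}\cdots\hat X^1X^j_{i_0}\big).
\]
Then $\|\E A\|\le\Pi$, $\|\E A'\|\le\Pi$, $\Var A\le j\lambda^{j-1}\nu(b')\Pi^2$, and $\E\|A'\|^2\le\lambda^{j-1}\Pi^2/N$.
\end{lemma}
\begin{proof}
Normalize every size to $1$. The bounds on the means follow from independence and the first line of \eqref{eq:size}.

Fix a unit vector $x$ and let $x_k=\hat X^k\cdots\hat X^1x$. Put $M_k=\sum_l\Cov(x_k)$ and $\bar M_k=\sum_l(\E x_k)(\E x_k)^*$, where the sums have one term until the index $l$ appears. Then $M_0=0$ and $\tr\bar M_k\le1$. Conditioning on $x_{k-1}$, the law of total covariance gives
\[
M_k\preceq\sum_l\bar X^k_lM_{k-1}(\bar X^k_l)^*+\frac1{b'}\Tc_{X^k}\big(M_{k-1}+\bar M_{k-1}\big).
\]
Set $n_k=1+\|M_k\|$ and $t_k=(1+\tr M_k)/b'$. Taking norms and traces and applying \eqref{eq:size} yields
\[
n_k\le n_{k-1}+t_{k-1},\qquad t_k\le2t_{k-1}+\frac D{b'^2}\,n_{k-1}.
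\]
Since $n_0=1$, $t_0\le\nu(b')$ and $\lambda\ge\max\{3,1+\nu(b')\}$, induction gives $n_k\le\lambda^k$ and $t_k\le\nu(b')\lambda^k$. Taking $x=o$, we conclude that $\Var A\le\|M_j\|\le\sum_{k<j}t_k\le j\lambda^{j-1}\nu(b')$.

For all unit vectors $x,x'$, we also have $\sum_l\E\ip{x'}{x_{j-1}}^2\le n_{j-1}\le\lambda^{j-1}$. Condition on $i_0$, expand the entries of $X^j_{i_0}$ in their singular vectors, and apply Minkowski's inequality. This gives $\E[\|A'\|^2\mid i_0]\le\lambda^{j-1}\sum_l\|X^j_{i_0l}\|_*^2$. Averaging over $i_0$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:est}
Let $\lambda=3+D/b_0^2$, and let $w,w'$ be within distance $1/(16G\sqrt\lambda)$ of $v$. Under Assumptions~\ref{a1} and~\ref{a2}, the estimator \eqref{eq:est} satisfies
\[
\E\nabla\hat F(w)=\nabla F(w),\qquad\Var\nabla\hat F(w)\le C\nu(b)Y^4G^2 .
\]
If Assumption~\ref{a3} also holds, then $\Var\big(\nabla\hat F(w)-\nabla\hat F(w')\big)\le C\lambda\nu(b)\Lambda^2\|w-w'\|^2$.
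\end{lemma}
\begin{proof}
By independence, $\E\hat F_j=F_j$. The product rule writes $\nabla\hat F_j$ as a combination of $j$ terms of each type in Lemma~\ref{lem:chain}, with coefficients at most $Y^2/2$ in absolute value. Each term has one factor $\partial\mathbf S$ and $j-1$ factors $\mathbf S$. As $\mathbf S(v)=0$, Lemmas~\ref{lem:size} and~\ref{lem:chain} give, on all of $\mathcal B_v$,
\begin{equation}\label{eq:tail}
\|S(w)\|\le4G\|w-v\|,\qquad\|\nabla F_j(w)\|\le4jY^2G\,\big(4G\|w-v\|\big)^{j-1}.
\end{equation}
Thus \eqref{eq:series} holds and can be differentiated termwise when $\|w-v\|<1/(4G)$.

Let $A_j$ denote either $\nabla\hat F_j(w)$ or $\nabla\hat F_j(w)-\nabla\hat F_j(w')$. In the second case, we telescope each product one factor at a time. In both cases we obtain at most $j^2$ terms of each type. Since $\mathbf S(w)$ and $\mathbf S(w')$ have size at most $1/(4\sqrt\lambda)$, every term has
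\[
\Pi\le\kappa\,(4\sqrt\lambda)^{1-j},\qquad\text{with }\kappa=4G\text{ or }\kappa=64\sqrt\lambda\,G^2\|w-w'\|\text{, respectively.}
\]
Apply Lemma~\ref{lem:chain} with $b'=b_j\ge b_0$. Since $\nu(b_j)\le4^{j-1}\nu(b)$ and $1/N\le\nu(b)$,
\[
\|\E A_j\|\le Y^2\kappa\,j^24^{1-j},\qquad\sqrt{\Var A_j}\le Y^2\kappa\,j^{5/2}2^{1-j}\sqrt{\nu(b)} .
\]
The length $J$ is independent of $A_j$, with $1/\pi_j\le2^{j-1}$ and $1/\pi_j-1\le2^{j-1}/b$. Therefore
\[
\Var\Big(\frac{\mathbf 1\{J\ge j\}}{\pi_j}A_j\Big)
=\frac{\Var A_j}{\pi_j}+\Big(\frac1{\pi_j}-1\Big)\|\E A_j\|^2
\le2Y^4\kappa^2\nu(b)\,j^52^{1-j}.
\]
The square roots of these bounds are summable, as are the means. The series for $\nabla\hat F$ thus converges in $L^2$, which proves unbiasedness. Minkowski's inequality gives both variance bounds.
\end{proof}

\section{Convergence results}

\subsection{Stochastic gradients with unbounded delays}

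\begin{theorem}\label{thm1}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Run Algorithm~1 with any $1\le b_0\le b\le N$, radius $r=1/(16G\sqrt{3+D/b_0^2})$, and deterministic learning rates $0<\eta_t\le1/L$. Let $s^2=C\nu(b)Y^4G^2$ be the variance bound of Lemma~\ref{lem:est}, let $Q_T=2\Delta+Ls^2\sum_{t<T}\eta_t^2$, and let $U_T$ count the refreshes in $T$ steps. Then
\[
\sum_{t<T}\eta_t\E\|\nabla F(w_t)\|^2\le Q_T,\qquad
\E U_T\le1+\frac2r\Big(Q_T\sum_{t<T}\eta_t\Big)^{1/2}+\frac{4s^2}{r^2}\sum_{t<T}\eta_t^2 .
\]
If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then $\|\nabla F(w_t)\|\to0$ almost surely and in mean.
\end{theorem}
\begin{proof}
Every gradient is evaluated within distance $r$ of its anchor. By Lemma~\ref{lem:est}, the errors $d_t=\nabla\hat F(w_t)-\nabla F(w_t)$ are martingale differences with conditional variance at most $s^2$. Smoothness gives
\[
\E F(w_{t+1})\le\E F(w_t)-\frac{\eta_t}2\E\|\nabla F(w_t)\|^2+\frac{Ls^2\eta_t^2}2,
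\]
and summing proves the first bound.

Split the steps $t<T$ into periods $\mathcal P$ between consecutive refreshes. The displacement over a completed period exceeds $r$, so either the gradients or the errors contribute more than $r/2$. Hence such a period satisfies
\[
1\le\frac2r\sum_{t\in\mathcal P}\eta_t\|\nabla F(w_t)\|+\frac4{r^2}\Big\|\sum_{t\in\mathcal P}\eta_td_t\Big\|^2 .
\]
Sum the right-hand side over all periods, including the unfinished one. The period containing step $t$ is determined before $d_t$ is drawn, so the cross terms have mean zero. Cauchy--Schwarz and the first bound then give the bound on $\E U_T$.

For the last claim we use Bertsekas and Tsitsiklis (2000, Proposition~3). For a function that is bounded below and has a Lipschitz gradient, that result gives almost sure convergence of the gradients to zero under martingale difference errors of bounded conditional variance, provided $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Finally, $\E\|\nabla F(w_t)\|^2\le2L\,\E[F(w_t)-\inf F]\le LQ_\infty$. The gradient norms are therefore uniformly integrable and converge in mean.
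\end{proof}

\subsection{Variance reduction with one refresh per epoch}

Let $\Lambda_1>0$ be such that, for every anchor $v$ and all $w,w'\in\mathcal B_v$,
\[
\frac1N\sum_i\|\nabla\ell_i(w)-\nabla\ell_i(w')\|^2\le\Lambda_1^2\|w-w'\|^2 .
\]
Up to an additive constant, $\ell_i=R+\frac12[NY^2\ip o{S_io}+\tr(PS_i)]$. Lemma~\ref{lem:size} and \eqref{eq:size} with $M=oo^*$ therefore allow $\Lambda_1\le C\Lambda$. Moreover, since $\|\Sigma\|\le1$, the constant $\Lambda_1$ does not grow with $N$ if $\nabla R$ is uniformly Lipschitz and $z_i$, $e_i$ and their first two derivatives are uniformly bounded.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{a1}--\ref{a3} hold, and run Algorithm~2 for $T=\lceil4\Delta/(\eta\eps^2)\rceil$ steps with either of the following settings.
\begin{enumerate}
\item[(a)] For $\eps^2\le\Lambda\Delta$: the estimator \eqref{eq:est}, with $b=\lceil\max\{\sqrt N,(ND)^{1/3}\}\rceil$, $b_0=\lceil\sqrt D\rceil$, $\tau=\lceil N/b\rceil$, $r=1/(32G)$ and $\eta=c/\Lambda$.
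\item[(b)] For $\eps\le\min\{\sqrt{\Lambda_1\Delta},Y^2G\}$: the estimator \eqref{eq:estb}, with $b=\tau=\lceil\sqrt N\rceil$, $r=c\sqrt{\eps/(Y^2G^3)}$ and $\eta=1/(3\Lambda_1)$.
\end{enumerate}
The output is $\eps$-stationary, and the expected number of refreshes is at most $1+T/\tau+10\Delta/(r\eps)$. The expected number of passes is $O(N+bT+N\Delta/(r\eps))$, which gives the two bounds in Section~\ref{sec:method}.
\end{theorem}
\begin{proof}
Let $\bar F_v=\E\hat F$ for the anchor $v$. We first verify three properties for suitable $L'$ and $\kappa$ with $\eta\le1/(2L')$ and $\eta^2\kappa^2\tau\le1/8$.
\begin{enumerate}
\item[(i)] $F(w')\le F(w)+\ip{\nabla F(w)}{w'-w}+\frac{L'}2\|w'-w\|^2$ for all $w,w'$.
\item[(ii)] $\nabla\bar F_v(v)=\nabla F(v)$, and $\|\nabla\bar F_v-\nabla F\|\le\eps/2$ within distance $r$ of $v$.
\item[(iii)] $\Var(\nabla\hat F(w)-\nabla\hat F(w'))\le\kappa^2\|w-w'\|^2$ within distance $r$ of $v$.
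\end{enumerate}

\emph{Variant (a).} Take $L'=\Lambda$. Since $\lambda\le4$, Lemma~\ref{lem:est} gives (ii) with no error, and (iii) with $\kappa^2=C\nu(b)\Lambda^2$. From $b^2\ge N$ and $b^3\ge ND$ we get $\nu(b)\le2b/N$. Hence $\nu(b)\tau\le4$, and $\eta=c/\Lambda$ is admissible. Also $\sqrt D\le b^{3/4}$, so a draw uses $O(b)$ examples in expectation.

\emph{Variant (b).} Property (iii) holds with $\kappa^2=\Lambda_1^2/b$. By \eqref{eq:major}, the function $F-\frac{\Lambda_1}2\|\cdot\|^2$ lies below each of its tangent planes near the point of tangency. Such a function is concave. Otherwise, on some segment, its difference from the chord would have a negative minimum. The derivative vanishes at the leftmost minimizer, so nearby points on its left would also be minimizers, a contradiction. Thus (i) holds with $L'=\Lambda_1$.

For (ii), let $\rho=\|w-v\|\le r\le c/G$. We have
\[
\nabla F-\nabla\bar F_v=\nabla(F_2-F_2^{\lin})+\sum_{j\ge3}\nabla F_j .
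\]
By \eqref{eq:tail}, the last sum has norm at most $CY^2G^3\rho^2$. Integrating the last bound of Lemma~\ref{lem:size} gives $\sz{\mathbf S(w)-\mathbf S^{\lin}(w)}\le3G^2\rho^2$. The first term is a combination of means from Lemma~\ref{lem:chain} with two factors. These are either $\partial\mathbf S(w)-\partial\mathbf S(v)$ and $\mathbf S(w)$, or $\partial\mathbf S(v)$ and $\mathbf S(w)-\mathbf S^{\lin}(w)$. Its norm is therefore also at most $CY^2G^3\rho^2$, and the choice of $r$ gives (ii).

\emph{Tracking error.} Let $v_t$ be the anchor at time $t$ and $a_t\in\{0,\dots,\tau-1\}$ its age. Put $d_t=g_t-\nabla\bar F_{v_t}(w_t)$ and $V_t=(\tau-a_t)\|d_t\|^2$. The decision to refresh is made before the new sample is drawn. After a refresh, $V_{t+1}=0$. Otherwise, $a_{t+1}=a_t+1$, and $d_{t+1}-d_t$ is conditionally centered with variance at most $\kappa^2\eta^2\|g_t\|^2$. In both cases,
\[
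\E[V_{t+1}\mid\text{past}]\le V_t-\|d_t\|^2+\tau\kappa^2\eta^2\|g_t\|^2 .
\]
Since $V_0=0$, it follows that $\sum_{t<T}\E\|d_t\|^2\le\frac18\sum_{t<T}\E\|g_t\|^2$.

\emph{Descent.} By (i) and $\eta L'\le1/2$,
\[
F(w_{t+1})\le F(w_t)-\frac\eta2\|\nabla F(w_t)\|^2-\frac\eta4\|g_t\|^2+\frac\eta2\|g_t-\nabla F(w_t)\|^2 .
\]
By (ii), the last term is at most $\eta\|d_t\|^2+\eta\eps^2/4$. Summing over $t$ gives
\[
\frac1T\sum_{t<T}\Big(\E\|\nabla F(w_t)\|^2+\frac14\E\|g_t\|^2\Big)\le\frac{2\Delta}{\eta T}+\frac{\eps^2}2\le\eps^2 .
\]
So the output is $\eps$-stationary. The expected length of the trajectory is at most $2\eps\eta T\le10\Delta/\eps$, because $\eta\eps^2\le\Delta$. Each refresh caused by leaving a ball uses more than $r$ of this length, and at most $T/\tau$ refreshes are caused by age. A refresh costs $N$ passes, any other step costs $O(b)$ in expectation, and $N/\tau\le b$. This proves the stated counts.
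\end{proof}

\section{Lower bounds}

An algorithm knows $R$ and the targets. A pass at $(i,w)$ returns $z_i(w)$ and $\partial z_i(w)$. Queries and all other computations are unrestricted.

\begin{theorem}\label{thm3}
Let $N\ge128$ be even, $G>0$, $0<\Delta\le1$ and $\eps^2\le cG^2\Delta/N$. There is a dimension $p$ for which the following holds. For every randomized algorithm making at most $c\sqrt NG^2\Delta/\eps^2$ passes, some instance satisfying Assumptions~\ref{a1}--\ref{a3} with $Y=D=1$ and $L=G^2$ forces its output $w$ to have $\|\nabla F(w)\|>2\eps$ with probability at least $9/10$. If the algorithm always queries all $N$ examples at a common point, the same holds with the budget $cNG^2\Delta/\eps^2$.
\end{theorem}
\begin{proof}
Let $n=N/2$, and let $m\ge\sqrt n$ be an integer chosen below.

\emph{A hidden chain.} Write $x=(x_1,\dots,x_m)$ with $x_j\in\R^q$. For each $j$, draw an independent uniformly random orthonormal frame $u_{1j},\dots,u_{nj}\in\R^q$, and set
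\[
u_j=\frac1{\sqrt n}\sum_iu_{ij},\qquad\bar x_j=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad s_j=\ip{u_j}{\bar x_j}\in(-1,1).
\]
Fix a smooth nondecreasing $\vartheta$ that equals $0$ on $(-\infty,1/4]$ and $\pi/2$ on $[1/2,\infty)$. With $\gamma_0=1$ and $\gamma_j=\sin^2\vartheta(s_j)$, define
\[
f=\sum_{j=1}^m\gamma_{j-1}(1+s_j),\qquad
f_i=f+\sum_{j=1}^m\gamma_{j-1}\Big[\prod_{k\ge j}(1-\gamma_k)\Big]\ip{\sqrt n\,u_{ij}-u_j}{\bar x_j}.
\]
Then $\frac1n\sum_if_i=f$. Since $f$ couples only neighboring blocks, $0\le f\le2m$, $\|\nabla f\|^2\le Cm$ and $\|\nabla^2f\|\le C$.

To bound $f_i-f$, write it as $\ip\psi{O_i\psi}$, where $\psi=\bigotimes_k(\cos\vartheta_k,\sin\vartheta_k)$ and $\vartheta_k=\vartheta(s_k)$. The unit vector $\psi$ is indexed by $\{0,1\}^m$, and $O_i$ is diagonal. Its entry is $\ip{\sqrt n\,u_{ij}-u_j}{\bar x_j}$ if the last $1$ of the string is at position $j-1<m$, with $j=1$ for the zero string. Its entry is $0$ if the string ends in $1$. Along any unit-speed line, $O_i$ and its first two derivatives have norm at most $C\sqrt n$, while $\sum_k\dot\vartheta_k^2\le C$ and $\sum_k|\ddot\vartheta_k|\le C$. The first partial derivatives of $\psi$ in the angles are orthonormal. So are its mixed second partial derivatives, and each repeated one equals $-\psi$. Hence $\|\dot\psi\|,\|\ddot\psi\|\le C$, and the value, gradient and Hessian of $f_i-f$ are bounded by $C\sqrt n$. As $m\ge\sqrt n$, there is a universal $C_1\ge2$ with
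\begin{equation}\label{eq:fi}
|f_i|\le C_1m,\qquad\|\nabla f_i\|^2\le C_1m\sqrt n,\qquad\|\nabla^2f_i\|\le C_1\sqrt n .
\end{equation}

\emph{The Gaussian process.} Let $A=\Delta/(4C_1m)$ and $x=w/\rho$, where $\rho^2=C_2A\sqrt n/G^2$ and $C_2$ is a large constant. Put $h_i=\frac12+Af_i\in[\frac14,\frac34]$. Take $\Hc=\R$, unit noise, $w_0=0$, $R=A\|x\|^2/100$, and for $i\le n$,
\[
z_i=\frac{h_i}{\sqrt n},\quad y_i=1,\qquad z_{n+i}=\frac{\sqrt{1-h_i^2}}{\sqrt n},\quad y_{n+i}=0 .
\]
The squared features sum to $1$, so the Sherman--Morrison formula gives
\[
F=\text{const}-\frac{\bar h^2}8+R,\qquad\bar h=\tfrac12+Af\in\Big[\tfrac12,\ \tfrac12+\tfrac\Delta4\Big].
\]
In particular, $F(0)-\inf F\le\Delta$. By \eqref{eq:fi} and $Am\le1$, the quantities $N\|\nabla_wz_i\|^2$, $\sqrt N\|\nabla_w^2z_i\|$, $\|\nabla_w^2F\|$ and $\|\nabla_w^2R\|$ are all at most $CA\sqrt n/\rho^2=CG^2/C_2$. For large $C_2$, the assumptions follow from Lemma~\ref{lem:prim}.

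\emph{The gradient is large if $s_m<1/2$.} Let $j$ be the first index with $s_j<1/2$. Then $\gamma_{j-1}=1$, so $\partial f/\partial s_j\ge1$. Writing $\mathsf J$ for the Jacobian of $x_j\mapsto\bar x_j$, we get
\[
A^{-1}\nabla_{x_j}F=-\beta\,\mathsf Ju_j+x_j/50\qquad\text{for some }\beta\ge1/8 .
\]
With $t=\|x_j\|$, the radial and tangential eigenvalues of $\mathsf J$ are $(1+t^2)^{-3/2}$ and $(1+t^2)^{-1/2}$. If $t\le1$, the displayed vector has norm at least $2^{-3/2}/8-1/50>1/100$. If $t>1$, the angle $\varphi$ between $u_j$ and $x_j$ has $\cos\varphi<1/\sqrt2$, so $\sin\varphi\ge\max\{\cos\varphi,0\}$. The radial component plus the length of the tangential component is then
\[
\frac t{50}-\frac{\beta\cos\varphi}{(1+t^2)^{3/2}}+\frac{\beta\sin\varphi}{(1+t^2)^{1/2}}\ge\frac1{50},
\]
and the norm again exceeds $1/100$. Therefore
\[
\|\nabla_wF\|>\frac A{100\rho}=c_1G\sqrt{\frac{\Delta}{m\sqrt n}}
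\]
for a universal $c_1>0$. We choose $m=\lfloor c_1^2G^2\Delta/(4\sqrt n\,\eps^2)\rfloor$, so that the right-hand side is at least $2\eps$. The hypothesis on $\eps$ ensures $m\ge\sqrt n$.

\emph{Progress is slow.} A pass on example $i$ or $n+i$ is determined by $f_i(x)$ and $\nabla f_i(x)$, so we may give the algorithm these instead. Suppose it makes at most $m\lfloor n/64\rfloor$ queries, and divide them into $m$ phases of at most $\lfloor n/64\rfloor$ queries each. Consider a simulated run whose answers in phase $j$ are computed with $\gamma_j,\dots,\gamma_m$ replaced by zero. In this formula for $f_i$, the two terms containing $s_j$ cancel. The answer thus depends only on the frames before $j$ and on the single vector $u_{ij}$. We reveal these to the algorithm.

Fix a query in phase $j$ and an index $k\ge j$, or fix the output and $k=m$. At most $n/64$ vectors of frame $k$ have been revealed, and they contribute at most $1/8$ to $s_k$. Given the algorithm's randomness and everything revealed, the other vectors form a uniform frame in the orthogonal complement of the revealed ones. Their contribution has second moment at most $1/(q-n)$, so $\Pr(s_k\ge1/4)\le64/(q-n)$. For large $q$, a union bound shows that all these $s_k$ are below $1/4$ with probability at least $9/10$. On that event, the simulated answers equal the true ones, the two runs coincide, and the output has $s_m<1/4$. Averaging over the frames gives a fixed instance with the same guarantee. Since $m\lfloor n/64\rfloor\ge c\sqrt NG^2\Delta/\eps^2$, the first claim follows.

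\emph{Full-batch algorithms.} Take $f_i=f$ for all $i$. Then \eqref{eq:fi} holds with $\sqrt n$ replaced by $1$, and the same replacement in $\rho$ and $m$ gives $m\ge cG^2\Delta/\eps^2$. Treat the $j$-th round of $N$ passes as phase $j$. Its simulated answer depends only on the frames up to $j$, and its query point is independent of the frames $j,\dots,m$. The preceding argument shows that $m-1$ rounds leave $s_m<1/4$ with probability at least $9/10$.
\end{proof}

\end{document}
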